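# FAST SYMMETRY DISCOVERY IS FICTITIOUS PLAY: A SHARP COLLAPSE RATE FOR WARM-STARTED SKEW GENERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Symmetry-Projected Neural Collapse (SP-NC) contracts within-class residuals with an operator $L^\top L$ whose skew generator $L$ is updated by warm-started gradient ascent. Its theory compares this ascent with the exact best response to the current scatter. We ask whether the two coincide when the generator becomes infinitely fast, and show that they do not. We work with full-batch free features, one generator, and exact prototype preservation. In every transverse dimension $n\ge3$, for every positive-definite scatter with simple spectrum and almost every initial generator, the fast limit is *fictitious play*: the generator responds to the time-integrated scatter. We then determine how fast this limit collapses. The best response removes scatter exponentially, whereas the upper envelope of the limiting scatter has exact order

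$$\frac{1}{t\,\log t\,\log\log t\,\log\log\log t\cdots},$$

with the product taken over all iterated logarithms that exceed one. Along a sequence of horizons $T$, the largest residual direction receives no contraction for all but $O(\log T)$ of the time. A discrete fictitious-play limit also holds for the alternating algorithm at a fixed outer step.

## 1 INTRODUCTION

Neural Collapse is the concentration of a classifier's features around their class means late in training (Papyan et al., 2020). SP-NC (Anonymous, 2026) induces this concentration selectively. A skew-symmetric generator searches for directions of large within-class variance, and the features are penalized along those directions. The generator is retained between updates.

At fixed features, the optimal generator rotates the plane of the two leading eigenvectors of the scatter. Anonymous (2026, Theorem 2) proves that warm-started ascent follows this plane under a uniform eigengap, bounded drift, and a local angle condition. Contraction itself closes that gap, since it lowers the second eigenvalue until it meets the third. The same paper measures principal angles above $85^\circ$ between the learned and optimal planes, with little change when the number of inner steps is tripled (its Appendix E).

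This raises a basic question: *what does a warm-started generator optimize when it is given unlimited speed?* One might expect the tracking error to vanish. However, a faster generator also suppresses the competing planes more strongly, so it has more to undo when one of them becomes optimal. The two effects cancel and leave a delay of order one. We show that these delays follow an exact rule for all time, and that they compound until exponential collapse is lost.

We contribute **(i) a global singular limit:** convergence to fictitious play through every eigenvalue crossing, from dense noncommuting initial data; **(ii) a sharp rate:** matching bounds, up to constants, on the envelope of the limiting scatter for every simple spectrum; and **(iii) a finite-step counterpart:** the same memory effect when each inner solve is given unbounded time. Proofs are in Appendix A.

## 2 RELATED WORK

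Two-timescale analysis replaces a fast player by its equilibrium. This is justified when the equilibrium is unique and globally attracting (Borkar, 1997), and related guarantees hold for concave inner problems (Lin et al., 2024). The tracking bound of Anonymous (2026), the closest earlier result for our system, is a local statement of this kind. It does not extend past the first closing of the eigengap.

The connection between multiplicative dynamics and cumulative payoffs is well known. Replicator dynamics is a smoothed response to cumulative payoff (Hofbauer et al., 2009), and large-step gradient methods can behave like the fictitious play of Brown (1951); see Lazarsfeld et al. (2025). Garber (2023) reduces Oja's algorithm to multiplicative weights when the input matrices share eigenvectors. Without that assumption, Oja's algorithm can have linear regret (arXiv:2612.14446). Our scatter matrices do not commute at finite speed, and they depend on the generator's own history.

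Delayed departure from an unstable equilibrium is described by entry–exit functions (De Maesschalck & Schecter, 2016). Hsu & Ruan (2021) treat several fast variables with fixed invariant coordinate faces, and Borsotti (2026) treats fixed Jordan blocks. A delay at one prescribed crossing of an Oja–Brockett flow appears in arXiv:2612.14647. Kaklamanos et al. (2025) show that, when eigenvalues intersect, a coupling of order $\varepsilon$ can change the limiting exit point. Asymptotic commutativity is therefore not enough to identify our limit. We use an exact change of variables, together with the estimate on singular subspaces that underlies Raghunathan's (1979) proof of the multiplicative ergodic theorem.

Slow convergence of fictitious play has been proved for specially constructed matrix games (Abernethy et al., 2026). Our rate concerns a different system and holds for every simple initial spectrum. The product of all iterated logarithms is familiar from universal coding (Rissanen, 1983).

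## 3 MODEL AND THEORY

### 3.1 Setup and dynamics

We use the unconstrained-features model (Mixon et al., 2022), as in the theory of SP-NC. Let $\mathcal P$ be the span of the class means, and identify $\mathcal P^\perp$ with $\mathbb R^n$, where $n\ge3$. Let $\Sigma$ be the within-class scatter compressed to $\mathcal P^\perp$. Exact prototype preservation restricts the generator to $L\in\mathfrak{so}(n)$. We take $\|L\|_F=1$ and write $\Delta=L^\top L$.

The generator ascends $\operatorname{Tr}(\Delta\Sigma)$, and the residuals descend it. With $\mathcal S_k(L)=\Sigma^kL+L\Sigma^k$, one round of the full-batch algorithm is

$$L^{k+1}=\frac{(\mathrm{Id}+\eta\mathcal S_k)^SL^k}{\|(\mathrm{Id}+\eta\mathcal S_k)^SL^k\|_F},\qquad \Sigma^{k+1}=(I-\lambda\Delta^{k+1})\,\Sigma^k\,(I-\lambda\Delta^{k+1}).\tag{1}$$

Here $S$ is the number of inner steps, $\lambda$ is the outer step, and $\eta=4\eta_G$ in the notation of Anonymous (2026). A cross-entropy term leaves Eq. 1 unchanged if the classifier is fixed and has its rows in $\mathcal P$.

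As $\lambda,\eta\to0$ with $S$ and $\varepsilon=\lambda/(S\eta)$ fixed, Eq. 1 is a consistent discretization, in time $t=k\lambda$, of

$$\dot\Sigma=-(\Delta\Sigma+\Sigma\Delta),\qquad \varepsilon\dot L=\Sigma L+L\Sigma-2\operatorname{Tr}(\Delta\Sigma)L.\tag{2}$$

Small $\varepsilon$ means fast discovery. We assume that the initial scatter is positive definite with simple spectrum, and we work in its eigenbasis $e_1,\dots,e_n$:

$$\Sigma_0=\operatorname{diag}s(0),\qquad s_1(0)>\dots>s_n(0)>0.$$

The initial generator is $L_0$. "Almost every" refers to the uniform measure on the unit sphere of $\mathfrak{so}(n)$.

The maximum of $2\operatorname{Tr}(\Delta\Sigma)$ is the sum of the two largest eigenvalues of $\Sigma$ (Anonymous, 2026, Proposition 2(i)). This sum is at least $\frac2n\operatorname{Tr}\Sigma$. An exact best response therefore gives

$$\operatorname{Tr}\Sigma(t)\le e^{-2t/n}\operatorname{Tr}\Sigma_0.\tag{3}$$

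Isotropic collapse with the same trace, $\Delta=I/n$, attains equality.

### 3.2 The limiting rule

Give each direction $a$ a *variance* $s_a$ and a cumulative *score* $q_a$. Write $q_{(1)}\ge\dots\ge q_{(n)}$ for the sorted scores. The *leaders* $\mathcal I(t)$ are the two indices with the largest scores. Consider

$$\dot q_a=s_a,\qquad \dot s_a=-s_a\mathbf 1\{a\in\mathcal I(t)\},\qquad q(0)=0.\tag{4}$$

Put $P_{\mathcal I}=\sum_{a\in\mathcal I}e_ae_a^\top$. Then $\frac12P_{\mathcal I(t)}$ is the best response to $\int_0^t\operatorname{diag}s$, so the generator in Eq. 4 performs fictitious play.

A *collision* is a time at which two scores agree. A solution is a continuous pair $(q,s)$ that has locally finitely many collisions and satisfies Eq. 4 between them. Lemma 1 shows that there is exactly one solution on $[0,\infty)$.

### 3.3 The fast-discovery limit

**Theorem 1 (Fast discovery is fictitious play).** *Fix $\Sigma_0$ as above. For almost every $L_0$, the solution of Eq. 2 satisfies, as $\varepsilon\to0$,*

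$$\Sigma^\varepsilon(t)\to\operatorname{diag}s(t)\quad\text{locally uniformly on }[0,\infty),$$

*and $\Delta^\varepsilon(t)\to\frac12P_{\mathcal I(t)}$ at every $t$ with $q_{(2)}(t)>q_{(3)}(t)$.*

The proof is in Appendix A.2. The generator evolves by congruence with a matrix $g$ whose condition number is exponential in $1/\varepsilon$. The main step shows that $\Sigma$ stays bounded after conjugation by $g^\top$. This forces the coupling between directions with different scores to be exponentially small, so the generator keeps its memory through eigenvalue crossings. Simultaneous crossings and multiple collisions are allowed.

### 3.4 Sharp collapse rate

Define $\Lambda(x)=1$ for $x\le1$ and $\Lambda(x)=x\Lambda(\log x)$ for $x>1$. Thus $\Lambda(t)=t\log t\log\log t\cdots$.

**Theorem 2 (Collapse envelope).** *For every $n\ge3$ and all $s_1(0)>\dots>s_n(0)>0$, the total variance $V=\sum_as_a$ in Eq. 4 satisfies*

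$$0<\limsup_{t\to\infty}\Lambda(t)V(t)<\infty.$$

The proof (Appendix A.3) uses two functionals. An increasing energy shows that the directions cannot settle into sharing the contraction evenly. An almost conserved quantity then fixes the rate, without losing a constant factor at each level of iterated logarithm.

**Corollary 1 (Speed does not restore tracking).** *Let $\vartheta^\varepsilon(t)$ be the largest principal angle between leading two-dimensional eigenspaces of $\Delta^\varepsilon(t)$ and $\Sigma^\varepsilon(t)$. There are $c,C>0$ and $T_j\to\infty$ such that, for almost every $L_0$ and every $j$,*

$$\lim_{\varepsilon\to0}\operatorname{Tr}\Sigma^\varepsilon(T_j)\ge\frac c{\Lambda(T_j)},\qquad \liminf_{\varepsilon\to0}\frac1{T_j}\int_0^{T_j}\vartheta^\varepsilon\,dt\ge\frac\pi2-\frac{C\log T_j}{T_j}.$$

In particular, no bound $\operatorname{Tr}\Sigma^\varepsilon(t)=O(t^{-1-\delta})$ with $\delta>0$ holds uniformly in the discovery speed, in contrast with Eq. 3.

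### 3.5 Fixed outer steps

The memory does not arise from sending the outer step to zero first. Fix $\lambda\in(0,2)$ and put $\theta=1-\lambda/2$. Starting from $q^0=0$ and $s^0=s(0)$, define

$$q^{k+1}=q^k+s^k,\qquad s_a^{k+1}=\begin{cases}\theta^2s_a^k,&a\in\mathcal I^{k+1},\\ s_a^k,&\text{otherwise},\end{cases}\tag{5}$$

where $\mathcal I^{k+1}$ indexes the two largest entries of $q^{k+1}$.

**Theorem 3 (Unbounded inner solves).** *Let $S\eta\to\infty$ and $S\eta^2\to0$ in Eq. 1. For almost every $s^0$, almost every $L_0$, and every $k\ge1$,*

$$\Sigma^k\to\operatorname{diag}s^k,\qquad\Delta^k\to\tfrac12P_{\mathcal I^k}.$$

Proof in Appendix A.4. In this regime, an inner solve from a fixed generic starting point converges to the best response. The discrepancy is due to the warm start.

## 4 WORKED EXAMPLE

Take $n=3$ and $s(0)=(4,2,1)$. Initially $s(t)=(4e^{-t},2e^{-t},1)$, so the best response changes at $t=\log2$. The generator stays on its first plane until $2(1-e^{-t})=t$, that is, until $t\approx1.59$. Between $\log4$ and that time, it *minimizes* its own objective.

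Direction 1 leads forever. Indeed, its score exceeds 3 from the first switch onward, while $\max(q_2,q_3)+s_2+s_3=3$. Directions 2 and 3 alternate. If the entering direction has $r$ times the variance of the idle one, the phase length is the positive root of $r(1-e^{-\tau})=\tau$, and the next ratio is $e^\tau/r$.

| Phase | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Length | 1.59 | 2.18 | 3.50 | 9.17 | $1.0\times10^3$ | $>10^{400}$ |
| Idle variance | 1 | 0.41 | 0.11 | 0.012 | $1.2\times10^{-5}$ | $<10^{-400}$ |

Table 1: Rounded values of the exact recursion. The phase lengths grow like a tower of exponentials.

At $t=1000$ the scatter is about $10^{-5}$, whereas Eq. 3 gives less than $10^{-288}$. At the ends of phases 5 and 6, $\Lambda V$ is approximately $0.17$ and $0.16$.

## 5 SCOPE: ORDER OF LIMITS AND PRACTICAL TRAINING

Theorem 2 sends $t\to\infty$ after $\varepsilon\to0$. It describes sufficiently fast generators on any prescribed horizon, but gives no terminal rate at fixed $\varepsilon$. Its lower bound holds along a sequence of times, since the scatter falls in steps. We do not prove the rate for Eq. 5, and Theorem 3 leaves open the limit $S\to\infty$ at fixed $\eta$.

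The memory is stored in exponentially small matrix entries. We expect minibatch noise, rounding, or a soft prototype penalty to shorten it, and our theorems do not cover these effects. Corollary 1 agrees qualitatively with the large angles reported for trained networks, but it does not establish their cause.

## 6 CONCLUSION

With free features and exact prototype preservation, an infinitely fast warm-started skew generator responds to the accumulated scatter. The resulting collapse has envelope $1/\Lambda(t)$, although both the exact best response and isotropic contraction are exponential. The eigengap hypothesis in the tracking theory of SP-NC therefore cannot be replaced by timescale separation, however large.

## A PROOFS

### A.1 Conventions and preliminary lemmas

Positive constants $c,C$ may depend on the initial data and may change between lines. They never depend on $\varepsilon$.

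**Lemma 1 (Well-posedness).** *Eq. 4 has a unique solution on $[0,\infty)$. At every time, the pairs $(q_a,s_a)$ are distinct.*

*Proof.* If the pairs are distinct at some time, their lexicographic order determines the ranking of the scores immediately afterwards. This gives a unique local continuation.

Let $[0,t_*)$ be the maximal interval of existence with distinct pairs, and suppose $t_*<\infty$. The pairs have limits at $t_*$, with positive variances. If these limits are distinct, each $q_a-q_b$ has a nonzero limit or a derivative with a nonzero limit. Collisions then do not accumulate and the solution extends, a contradiction.

Otherwise, let $B$ be a maximal set of indices with a common limiting pair, with $|B|\ge2$. Just before $t_*$, each other index stays above all of $B$ or below all of $B$. Hence $|B\cap\mathcal I|$ is constant there. Let $\bar q,\bar s$ be the means over $B$, and put

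$$v_a=s_a-\bar s,\qquad\Psi=\sum_{a\in B\cap\mathcal I}(q_a-\bar q)\ge0,\qquad\mathcal E=\tfrac12\sum_{a\in B}v_a^2+\bar s\Psi.$$

The function $\mathcal E$ is continuous. Between collisions, since $\dot{\bar s}\ge-\bar s$,

$$\dot{\mathcal E}=-\sum_{a\in B\cap\mathcal I}v_a^2+\dot{\bar s}\Psi\ge-2\mathcal E.$$

Thus $e^{2t}\mathcal E$ is nonnegative and nondecreasing, and it tends to zero at $t_*$. It therefore vanishes just before $t_*$. The variances in $B$ agree there, and so do the scores, a contradiction. □

Along Eq. 2, $\Sigma$ evolves by congruence and its trace decreases. It is therefore positive definite, bounded, and Lipschitz, uniformly in $\varepsilon$. Define

$$\varepsilon\dot g=\Sigma g,\quad g(0)=I,\qquad H=g^\top g,\qquad A=g^\top\Sigma g^{-\top},\qquad D=g^\top\Delta g^{-\top}.$$

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $g$, and put $y_j=\varepsilon\log\sigma_j$.

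**Lemma 2 (Conjugated flow).**

*(a) We have $L=gL_0g^\top/\|gL_0g^\top\|_F$. The matrix $AH=g^\top\Sigma g$ is symmetric, and*

$$\dot A=-(DA+AD),\qquad D=\frac{HL_0^\top HL_0}{\operatorname{Tr}(HL_0^\top HL_0)}.\tag{6}$$

*(b) The $y_j$ are Lipschitz, uniformly in $\varepsilon$. Wherever $y_j-y_{j+1}\ge\gamma>0$, the projector $P_j$ onto the top $j$ eigenvectors of $H$ satisfies $\|\dot P_j\|\le C/(\varepsilon\sinh(\gamma/\varepsilon))$.*

*Proof.* (a) The stated $L$ solves the second equation in Eq. 2, and substitution gives the formula for $D$. In the derivative of $A$, the two terms $\pm\varepsilon^{-1}g^\top\Sigma^2g^{-\top}$ cancel.

(b) We have $0\preceq\varepsilon\dot H=2g^\top\Sigma g\preceq CH$. The min–max principle gives the Lipschitz bound. In an orthonormal eigenbasis of $H$, we also have $|\dot H_{ab}|\le C\sigma_a\sigma_b/\varepsilon$. Up to symmetry, the only nonzero entries of $\dot P_j$ are $\dot H_{ab}/(\sigma_a^2-\sigma_b^2)$ with $a\le j<b$. This gives the second bound. □

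Write $\omega(x,x')=x^\top L_0x'$. If $\omega(f,f')\ne0$, then

$$\Pi=\frac{(f'f^\top-ff'^\top)L_0}{\omega(f,f')}$$

projects onto $\operatorname{span}(f,f')$ along its $\omega$-orthogonal complement. We call it the *$\omega$-projector* of that plane.

If $H=\sum_ah_af_af_a^\top$ and $\omega_{ab}=\omega(f_a,f_b)$, then Eq. 6 becomes

$$D=\frac{\sum_{a<b}h_ah_b\,\omega_{ab}\,(f_bf_a^\top-f_af_b^\top)L_0}{2\sum_{a<b}h_ah_b\,\omega_{ab}^2}.\tag{7}$$

For unit vectors $f_a$, this formula has two consequences. First, $D$ is bounded whenever $|\omega_{ab}|$ is bounded below at a pair maximizing $h_ah_b$. Second, if that product also exceeds all others by a diverging factor, then $D-\frac12\Pi\to0$, where $\Pi$ is the $\omega$-projector of $\operatorname{span}(f_a,f_b)$.

### A.2 Proof of Theorem 1

We first construct the candidate limit of $A$. For $\nu\in\mathbb R^n$, let $Y(\nu)$ be the set of pairs $(A,\mathcal F)$ such that $\mathcal F=(F_1\subset\dots\subset F_n)$ is a complete $A$-invariant flag and $A$ acts on $F_j/F_{j-1}$ as $\nu_j$. This is a smooth affine bundle over the flag manifold. We use two maps between such spaces.

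*Flight for time $\tau$.* Suppose $\omega|_{F_2}\ne0$, and let $\Pi$ be the $\omega$-projector of $F_2$. Keep $\mathcal F$ and replace $A$ by $e^{-\tau\Pi/2}Ae^{-\tau\Pi/2}$. Since $\Pi$ preserves $\mathcal F$, this multiplies $\nu_1,\nu_2$ by $e^{-\tau}$ and fixes the other entries. It is a diffeomorphism between the open sets $\{\omega|_{F_2}\ne0\}$, with inverse given by time $-\tau$.

*Reordering.* Partition the positions $1,\dots,n$ into consecutive blocks, and suppose that $\nu$ has distinct entries within each block. Let $\nu'$ be obtained by permuting entries within blocks. There is a unique flag $\mathcal F'$ that agrees with $\mathcal F$ at the ends of blocks and satisfies $(A,\mathcal F')\in Y(\nu')$. It is obtained by reordering the eigenvectors on each block quotient. Simple eigenvectors vary smoothly, so this map is a diffeomorphism.

Start from $\Sigma_0$ and the coordinate flag. Between collisions of Eq. 4, apply flight. At a collision, take the blocks of tied scores and reorder to the new ranking, as Lemma 1 permits. This defines a continuous path $\bar A(t)$ and a piecewise constant flag $\mathcal F(t)$. The entries of $\nu$ are the variances $s_a(t)$, listed by decreasing score. The space $F_j(t)$ is unambiguous whenever $q_{(j)}(t)>q_{(j+1)}(t)$.

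Call $L_0$ *good* if, at every collision including $t=0$, the form $\omega$ is nonzero on the plane $F'_2$ of every possible reordering. For good $L_0$ the construction continues for all time.

**Lemma 3 (Genericity).** *Almost every $L_0$ is good.*

*Proof.* Fix $L_0\ne0$ and let the starting pair vary over $Y(s(0))$. The collision times and permutations do not depend on that pair. In every $Y(\nu)$, the set $\{\omega|_{F_2}=0\}$ is closed and null. Flights and reorderings are diffeomorphisms of open sets, and only countably many conditions are imposed. Hence almost every starting pair satisfies all of them.

Because $s(0)$ has distinct entries, $GL_n$ acts transitively on $Y(s(0))$ by $(A,\mathcal F)\mapsto(MAM^{-1},M\mathcal F)$. The orbit map is a submersion, so preimages of null sets are null. The construction is equivariant: moving the standard starting pair by $M$ is equivalent to keeping it and replacing $L_0$ by $M^\top L_0M$.

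Thus, for each $L_0\ne0$, the matrix $M^\top L_0M$ is good for almost every $M$. By Fubini's theorem, some invertible $M$ makes it good for almost every $L_0$. The map $L_0\mapsto M^\top L_0M$ is a linear bijection, and goodness is invariant under scaling. □

*Proof of Theorem 1.* Fix a good $L_0$. Let $\mathsf C(t)$ be the following assertion as $\varepsilon\to0$:

- $A(t)\to\bar A(t)$, $\Sigma(t)\to\operatorname{diag}s(t)$, and $y_j(t)\to q_{(j)}(t)$ for all $j$.
- Whenever $q_{(j)}(t)>q_{(j+1)}(t)$, the top-$j$ right singular space of $g(t)$ tends to $F_j(t)$, and the top-$j$ left singular space tends to the span of the $e_a$ with the $j$ largest scores.

The assertion $\mathsf C(0)$ holds. Suppose that $t_*=\sup\{T:\mathsf C(t)\text{ holds for all }t\le T\}$ is finite. We extend the assertion past $t_*$.

*Step 1 (a local frame).* Group the indices into blocks $\beta$ of equal score at $t_*$, in decreasing order of score. Let $G_1\subset G_2\subset\cdots$ be the flag spaces at the ends of blocks, with $G_0=0$. Let $\bar E_\beta$ be the orthogonal projector onto $G_\beta\cap G_{\beta-1}^\perp$. The compression of $\bar A(t_*)$ to this space represents its action on $G_\beta/G_{\beta-1}$. Its eigenvalues are the distinct numbers $s_a(t_*)$, $a\in\beta$.

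Fix a small neighborhood $\mathcal N$ of $(\bar A(t_*),(\bar E_\beta))$ in the space of matrices and orthogonal decompositions. On $\mathcal N$, the compressions have simple real eigenvalues $\hat s_a$ and unit eigenvectors $f_a$. Let $(\phi_a)$ be the dual basis, so that $\phi_a$ and $f_a$ lie in the same summand. We choose $\mathcal N$ so that:

- these functions and their first derivatives are bounded;
- the gaps between the $\hat s_a$ within each block are bounded below;
- $|\omega(f_a,f_b)|\ge c$ for every pair maximizing $q_a(t_*)+q_b(t_*)$.

The last condition is possible because, at the center of $\mathcal N$, each such pair spans the plane $F'_2$ of a reordering.

*Step 2 (boundedness).* Let $J=[t_-,t_*+\delta]$ with $t_-=\max(0,t_*-\delta)$. Take $\delta$ so small that $t_*$ is the only possible collision in $J$. By $\mathsf C(t_-)$ and the Lipschitz bound, for small $\delta$ and then small $\varepsilon$, the $y_j$ of different blocks stay separated on $J$ by a fixed positive gap. By Lemma 2(b), the corresponding spectral projectors $E_\beta$ of $H$ satisfy $E_\beta\to\bar E_\beta$ and $\dot E_\beta\to0$, uniformly on $J$.

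Consider times at which $(A,(E_\beta))\in\mathcal N$. The matrix $(E_\beta AE_\beta)H=E_\beta AHE_\beta$ is symmetric. For $a,b\in\beta$, this gives $(\hat s_a-\hat s_b)\phi_a^\top H\phi_b=0$. Entries of $H$ between different blocks vanish as well. Therefore

$$H=\sum_ah_af_af_a^\top,\qquad h_a>0.$$

Put $\hat q_a=\frac\varepsilon2\log h_a$. By the min–max principle, the sorted $\hat q_a$ of a block differ from its $y_j$ by $O(\varepsilon)$. The largest product $h_ah_b$ thus occurs at a pair maximizing $q_a(t_*)+q_b(t_*)$.

Eqs. 6 and 7 now give $\|D\|+\|\dot A\|\le C$, with $C$ independent of $\delta$. After decreasing $\delta$, a first-exit argument shows that $(A,(E_\beta))$ stays in $\mathcal N$ throughout $J$ for all small $\varepsilon$. In particular, $\hat s_a$, $f_a$, and $\phi_a$ are uniformly Lipschitz on $J$.

*Step 3 (motion of the frame).* The vectors $u_a=g\phi_a/\sqrt{h_a}$ are orthonormal, and

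$$g=\sum_a\sqrt{h_a}\,u_af_a^\top,\qquad u_a^\top\Sigma u_b=\sqrt{h_b/h_a}\;\phi_a^\top Af_b.\tag{8}$$

Within a block, the last expression equals $\hat s_a\delta_{ab}$ exactly. Between blocks it is $O(e^{-c/\varepsilon})$, because the symmetry of $\Sigma$ lets us take $h_b<h_a$.

Differentiating $\sqrt{h_a}u_a=g\phi_a$ and pairing with $u_b$ gives

$$\varepsilon^{-1}\dot{\hat q}_a\delta_{ab}+u_b^\top\dot u_a=\varepsilon^{-1}u_b^\top\Sigma u_a+\sqrt{h_b/h_a}\;f_b^\top\dot\phi_a.$$

Since $u_b^\top\dot u_a$ is antisymmetric in $a,b$, we may again take $h_b\le h_a$. Uniformly on $J$, we obtain

$$\dot{\hat q}_a=\hat s_a+O(\varepsilon),\qquad|u_b^\top\dot u_a|\le o(1)+Ce^{-|\hat q_a-\hat q_b|/\varepsilon}\quad(a\ne b).\tag{9}$$

*Step 4 (identification of the limit).* By Arzelà–Ascoli, every sequence $\varepsilon\to0$ has a subsequence along which $A,\Sigma,\hat q,\hat s,f_a,u_a$ converge uniformly on $J$. Mark the limits by a superscript $\circ$. By $\mathsf C(t)$ for $t<t_*$ and continuity, or by $\mathsf C(0)$ if $t_*=0$,

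$$A^\circ(t_*)=\bar A(t_*),\quad\Sigma^\circ(t_*)=\operatorname{diag}s(t_*),\quad\hat q^\circ(t_*)=q(t_*),\quad\hat s^\circ(t_*)=s(t_*).$$

The derivative of $\hat q^\circ_a$ is $\hat s^\circ_a$, and these derivatives keep a strict order within each block. The $\hat q_a^\circ(t)$ are therefore distinct for $t\ne t_*$. For $t>t_*$ they have the same ranking as the $q_a(t)$.

By Eq. 9 and bounded convergence, each $u_a^\circ$ is constant on $J$. By Eq. 8,

$$\Sigma^\circ=\sum_a\hat s_a^\circ u_a^\circ u_a^{\circ\top}.$$

The vectors $u_a$, $a\in\beta$, span the left singular space of that block. By $\mathsf C(t_-)$, their limits span $\operatorname{span}\{e_a:a\in\beta\}$. The variances within the block are distinct at $t_*$, so $u_a^\circ=\pm e_a$.

For $t>t_*$, distinct weights in Eq. 8 are exponentially separated. Each exterior power of $g$ then has a single dominant term. Hence the left and right singular flags converge to those generated by the $u_a^\circ$ and the $f_a^\circ(t)$, respectively, in order of score. By Lemma 2(b), the limiting right flag is constant on $(t_*,t_*+\delta]$. Letting $t\downarrow t_*$ identifies it with the reordered flag $\mathcal F(t)$.

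Eq. 7 now gives $D\to\frac12\Pi$ boundedly on this interval, where $\Pi$ is the $\omega$-projector of $F_2(t)$. Passing to the limit in Eq. 6 yields $A^\circ=\bar A$ on $[t_*,t_*+\delta]$. Consequently $\hat s^\circ=s$, $\hat q^\circ=q$, and $\Sigma^\circ=\operatorname{diag}s$ there. At $t_*$ itself, the required singular spaces are sums of the block spaces already identified.

These limits do not depend on the subsequence. Thus $\mathsf C(t)$ holds on $[t_*,t_*+\delta]$, a contradiction.

*Step 5 (conclusion).* The assertion $\mathsf C(t)$ holds for all $t$. The uniform Lipschitz bound makes the convergence of $\Sigma$ locally uniform.

Suppose $q_{(2)}(t)>q_{(3)}(t)$, and take a singular value decomposition $g=\sum_j\sigma_j\tilde u_jv_j^\top$. Then $L$ is proportional to $\sum_{j,k}\sigma_j\sigma_k\,\omega(v_j,v_k)\,\tilde u_j\tilde u_k^\top$. The pair $\{1,2\}$ dominates this sum, since $\omega|_{F_2(t)}\ne0$. Hence $\Delta\to\frac12P_{\mathcal I(t)}$. □

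### A.3 Proof of Theorem 2 and Corollary 1

We first record some properties of $\Lambda$. It is continuous and piecewise smooth. The function $\chi(x)=x\Lambda'(x)/\Lambda(x)$ vanishes for $x<1$ and satisfies $\chi(x)=1+\chi(\log x)/\log x$ for $x>1$, away from breakpoints. Induction gives $0\le\chi\le2$. Thus $\Lambda$ is nondecreasing, and

$$\Lambda(rx)\le r^2\Lambda(x)\quad(r\ge1,\ x>0),\qquad\Lambda(x)\le x^2\quad(x\ge1).\tag{10}$$

For large $x$, away from breakpoints, the recursion for $\chi$ also gives

$$\Lambda'(x)=\Lambda(\log x)+O\big((\log\log x)^2\big).\tag{11}$$

*Proof of Theorem 2. Step 1 (reduction).* The quantity $q_{(1)}+q_{(2)}+V$ is constant. The scores are therefore bounded and converge. Also $ts_a(t)\le q_a(t)\le V(0)$. Every index leads at arbitrarily late times, since otherwise its score would grow linearly.

Call an index *permanent* if it leads at all sufficiently late times, and *active* otherwise. Since $n\ge3$, at most one index is permanent. At late times there are $m$ active indices, of which $p$ lead, where $(m,p)$ is $(n,2)$ or $(n-1,1)$. In both cases $p<m$. From now on all times are large, and all indices and sums are active.

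Each active index both leads and fails to lead at arbitrarily late times. Its limiting score is thus at least the $p$th largest active limit and at most the $(p+1)$st. All active scores therefore have a common limit $Q$. Define

$$z_a=Q-q_a=\int_t^\infty s_a,\qquad\ell_a=\log(1/s_a),\qquad\iota_a=\mathbf 1\{a\in\mathcal I\},\qquad W=\sum_as_a.$$

The leaders have the $p$ smallest values of $z_a$. Moreover,

$$\sum_a\iota_az_a=W,\qquad z_a\ge s_a,\qquad\dot\ell_a=\iota_a,\qquad\log t-C\le\ell_a\le t+C.\tag{12}$$

The two sides of the first identity are continuous, have the same derivative, and tend to zero. The inequality $z_a\ge s_a$ follows from $\dot s_a\ge-s_a$.

If a permanent index exists, its variance is $O(e^{-t})$. In that case $\sum_a\ell_a=t+O(1)$ gives $W\ge ce^{-t/(n-1)}$. Hence $V/W\to1$ in both cases, and it suffices to study $W$.

*Step 2 (two elementary facts).*

**(F1)** *At each large $T$, some $b$ has $z_b\ge W/2$ and $\ell_b\ge T/n$.*

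If $p=1$, all $n-1$ active indices have $z_a\ge W$. If $p=2$, discard an index with smallest $z_a$; the remaining $n-1$ have $z_a\ge W/2$. In either case, the values $\ell_a$ of these $n-1$ indices sum to at least $T-C$. This proves (F1).

**(F2)** *For each $b$ and each large $T$, there is $T'\ge T+z_b(T)/(2s_b(T))$ with $T'W(T')\ge z_b(T)/4$.*

Let $t_1<t_2$ be the times at which $z_b$ reaches one half and one quarter of $z_b(T)$. Since $s_b$ is nonincreasing, $t_1\ge T+z_b(T)/(2s_b(T))$. If $b$ leads at some $T'\in[t_1,t_2]$, then $W(T')\ge z_b(T)/4$ by Eq. 12. Otherwise $s_b$ is constant on this interval, and

$$t_2W(t_2)\ge(t_2-t_1)s_b(t_2)=z_b(T)/4.$$

*Step 3 (an increasing energy).* Put $w_a=s_a/z_a\in(0,1]$ and $\rho=p/m\in(0,1)$. Then

$$\tfrac d{dt}\log z_a=-w_a,\qquad\tfrac d{dt}\log w_a=w_a-\iota_a.$$

Consider the Volterra-type energy

$$E=\sum_a\Big(w_a-\rho-\rho\log\frac{w_a}\rho\Big)+\sum_a(\rho-\iota_a)\log z_a.$$

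Both sums are continuous and nonnegative. They vanish together only if all $w_a$ equal $\rho$ and all $z_a$ agree, which Lemma 1 excludes. Between collisions,

$$\dot E=\sum_a(w_a-\rho)(w_a-\iota_a)-\sum_a(\rho-\iota_a)w_a=\sum_a(w_a-\rho)^2.$$

Thus $E$ is positive and nondecreasing.

We claim that $\liminf_{t\to\infty}[E(t+1)-E(t)]>0$. Otherwise these increments tend to zero along some $t_j\to\infty$. Since $|\dot w_a|\le1$, it follows that $w_a\to\rho$ uniformly on $[t_j,t_j+1]$. The equation for $\log w_a$ gives $\int_{t_j}^{t_j+1}\iota_a\to\rho$. Every index therefore both leads and fails to lead during that interval.

Meanwhile, the differences $\log z_a-\log z_b$ vary by $o(1)$ on the interval. Each $\log z_a(t_j)$ is thus at most the $p$th smallest of these numbers plus $o(1)$, and at least the $(p+1)$st smallest minus $o(1)$. Their spread tends to zero, so $E(t_j)\to0$. This is a contradiction. Consequently $E(t)\ge ct$ for large $t$.

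There are arbitrarily late times $T$ at which the $p$ smallest $z_a$ all equal $W/p$. For $p=1$ this always holds. For $p=2$, its failure would make the top index permanent. At such a time, put $R=\max_az_a/s_a$. Then $w_a\ge1/R$ and $z_a\le RW$, so $E\le C+2p\log R$. Hence

$$\max_a\frac{z_a(T)}{s_a(T)}\ge e^{cT}\quad\text{for arbitrarily large }T.\tag{13}$$

*Step 4 (a preliminary lower bound).* Apply (F2) to a maximizing index in Eq. 13. Since $z_b(T)\ge s_b(T)\ge ce^{-T}$, we obtain a constant $K$ and arbitrarily large $T_1$ with $W(T_1)\ge T_1^{-K}$.

Suppose that $T$ is large and $W(T)$ is at least a fixed negative power of $T$. Then (F1) and (F2) give a time $T'$ with

$$T'\ge\tfrac14W(T)e^{T/n}\ge e^{T/(2n)},\qquad T'W(T')\ge W(T)/8.$$

Applying this to $T_1$ gives $T_2$ with $T_2W(T_2)\ge c(\log T_2)^{-K}$. Applying it to $T_2$ gives $T_3$ with $T_2\le2n\log T_3$. Therefore

$$\Lambda(T_3)W(T_3)\ge T_3\log T_3\,W(T_3)\ge c(\log\log T_3)^{-K}\tag{14}$$

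for arbitrarily large $T_3$.

*Step 5 (an almost conserved quantity).* Define

$$\Phi=\sum_az_a\Lambda(\ell_a).$$

By (F1) and Eq. 10,

$$\Phi(t)\ge\frac{\Lambda(t)W(t)}{2n^2}.\tag{15}$$

We will prove that

$$\int_T^\infty|\dot\Phi|\,dt\le C(\log T)^{-1/2}.\tag{16}$$

The nonnegative function $\sum_az_a\ell_a$ has derivative $W-\sum_as_a\ell_a$, and $W$ is integrable. So $\sum_as_a\ell_a$ is integrable, and Eq. 12 gives

$$\int^\infty W(t)\log t\,dt<\infty.\tag{17}$$

Using $\sum_a\iota_az_a=\sum_as_a$, we have almost everywhere

$$\dot\Phi=\sum_a\iota_az_a\big[\Lambda'(\ell_a)-\Lambda(\log t)\big]-\sum_as_a\big[\Lambda(\ell_a)-\Lambda(\log t)\big].$$

By Eqs. 10 and 11, $|x-\log t|\le5\log\log t$ implies $|\Lambda(x)-\Lambda(\log t)|\le C(\log\log t)^3$. We split the terms of $\dot\Phi$ into four cases.

- *First sum, $\ell_a\ge t/\log^5t$.* Taking $x=\log\ell_a$ and using Eq. 11 bounds the term by $CW(\log\log t)^3$.
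- *First sum, $\ell_a<t/\log^5t$.* The term is $O(t^{-1}\log^2t)$ and vanishes unless $a$ leads. Since $\ell_a$ grows at unit speed while $a$ leads, the relevant times in $[T,2T]$ have measure at most $2T/\log^5T$. Summing over dyadic intervals gives a tail integral of $O(\log^{-2}T)$.
- *Second sum, $\ell_a\le\log t+5\log\log t$.* Taking $x=\ell_a$ and using Eq. 12 bounds the term by $CW(\log\log t)^3$.
- *Second sum, $\ell_a>\log t+5\log\log t$.* The term is at most $\ell_a^2e^{-\ell_a}\le C/(t\log^3t)$ in absolute value. Its tail integral is $O(\log^{-2}T)$.

By Eq. 17, $\int_T^\infty W(\log\log t)^3\,dt\le C(\log T)^{-1/2}$. This proves Eq. 16.

*Step 6 (conclusion).* By Eq. 16, $\Phi$ has a finite limit. Eq. 15 then gives $\limsup\Lambda W<\infty$.

If the limit of $\Phi$ were zero, Eqs. 15 and 16 would give $\Lambda(T)W(T)\le C(\log T)^{-1/2}$, contradicting Eq. 14. The limit is therefore positive. At each large $T$, some $b$ has $z_b\Lambda(\ell_b)\ge c$. For this index, $z_b/s_b\ge ce^{\ell_b}/\ell_b^2$. Thus (F2) gives $T'\ge\max(T,e^{\ell_b/2})$ with

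$$\Lambda(T')W(T')=T'W(T')\Lambda(\log T')\ge\tfrac14z_b\Lambda(\ell_b/2)\ge\tfrac1{16}z_b\Lambda(\ell_b)\ge c,$$

where $z_b$ and $\ell_b$ are evaluated at $T$. Hence $\limsup\Lambda W>0$. □

*Proof of Corollary 1.* Choose $T_j\to\infty$ with $V(T_j)\ge c/\Lambda(T_j)$. Theorem 1 gives the first assertion.

Let $N(T)$ be the measure of the times in $[0,T]$ at which some index of largest variance leads. At these times $\dot V\le-V/n$, so $V(T)\le V(0)e^{-N(T)/n}$. By Eq. 10, $N(T_j)\le C\log T_j$.

At almost every other time, the top eigenspace of $\operatorname{diag}s$ is orthogonal to the range of $P_{\mathcal I}$. Every leading plane of $\Sigma^\varepsilon$ contains a top eigenvector, so Theorem 1 gives $\vartheta^\varepsilon\to\pi/2$ at those times. Fatou's lemma completes the proof. □

### A.4 Proof of Theorem 3

In Eq. 5, each $s_a^k$ and each $q_a^{k+1}$ equals $s_a^0$ times a nonzero polynomial in $\theta$ with nonnegative integer coefficients. A tie therefore forces some ratio $s_a^0/s_b^0$ into a fixed countable set. We discard this null set of spectra. Then all the vectors $s^k$ and $q^{k+1}$ have distinct entries.

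Put $\kappa=S\eta$. We prove by induction that $\Sigma^k$ has an orthonormal eigenbasis tending to $(e_a)$, with eigenvalues $\hat s\to s^k$, in which

$$L^k\propto\Gamma B\Gamma,\qquad\Gamma=\operatorname{diag}(e^{\kappa\hat q_a}),\qquad\hat q\to q^k,\qquad B\to B^k.$$

Here $B^k$ is a skew matrix defined recursively below. For $k=0$, take $\Gamma=I$ and $B^0=L_0$.

*Step 1 (inner loop).* The inner loop multiplies the $(a,b)$ entry by

$$\big(1+\eta(\hat s_a+\hat s_b)\big)^S=e^{\kappa(\hat s_a+\hat s_b)}(1+o(1)).$$

The representation is preserved, with $\hat q$ replaced by $\hat q+\hat s\to q^{k+1}$ and with the same limit $B^k$.

Write $\mathcal I=\mathcal I^{k+1}$ and let $\mathcal J$ be its complement. Assume for now that the $2\times2$ skew block $B^k_{\mathcal{II}}$ is nonzero, and put $N=(B^k_{\mathcal{II}})^{-1}B^k_{\mathcal{IJ}}$. Eq. 7, with $H=\Gamma^2$ and with $B$ in place of $L_0$, gives

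$$\Gamma\Delta^{k+1}\Gamma^{-1}\to\frac12\begin{pmatrix}I&N\\0&0\end{pmatrix}.$$

The $\mathcal{II}$ block dominates $\Gamma B\Gamma$. Hence $\Delta^{k+1}\to\frac12P_{\mathcal I}$ and $\Sigma^{k+1}\to\operatorname{diag}s^{k+1}$.

*Step 2 (change of eigenbasis).* The limiting spectrum is simple, so some orthogonal $O\to I$ diagonalizes $\Sigma^{k+1}$ in the current basis. Put $T=\Gamma O\Gamma^{-1}$. In the new basis, the generator is proportional to $\Gamma(T^\top BT)\Gamma$.

The columns of $T$ are eigenvectors of $\Gamma\Sigma^{k+1}\Gamma^{-1}$, with $T_{aa}=O_{aa}\to1$. By Eq. 1 and Step 1, this matrix has a block upper triangular limit whose diagonal blocks are those of $\operatorname{diag}s^{k+1}$. For $i\in\mathcal I$ and $a\in\mathcal J$, the limiting $(i,a)$ entry is $-(1-\theta)(\theta s_i^k+s_a^k)N_{ia}$. Continuity of simple eigenvectors gives

$$T\to\bar T=\begin{pmatrix}I&X\\0&I\end{pmatrix},\qquad X_{ia}=-\frac{(1-\theta)(\theta s_i^k+s_a^k)}{s_a^k-\theta^2s_i^k}\,N_{ia}.$$

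The induction continues with $B^{k+1}=\bar T^\top B^k\bar T$.

*Step 3 (genericity).* The map $B^k\mapsto B^{k+1}$ fixes the $\mathcal{II}$ block. It replaces $N$ by $N+X$, which multiplies $N_{ia}$ by

$$\frac{\theta(s_a^k-s_i^k)}{s_a^k-\theta^2s_i^k}\ne0.$$

It translates the $\mathcal{JJ}$ block by a smooth function of the other blocks. The map is therefore a diffeomorphism of $\{B_{\mathcal{II}}\ne0\}$ onto itself. The complement of this set is a hyperplane. By induction, the assumption in Step 1 fails at round $k$ only for a null set of $L_0$. The union of these sets is null and invariant under scaling, which completes the proof. □
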